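# The Noise Threshold for Strong Duality in Risk-constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Borkar and Jain use a Lagrangian iteration to maximize expected reward subject to a bound on the Conditional Value-at-Risk (CVaR) of a noisy cumulative cost. We determine how much noise makes the Lagrangian approach exact. Let stage costs lie in $[0,\Delta]$, let the transitions satisfy Doeblin's condition with constant $\delta\le 1/2$, and let one noise term be observed before the first decision. If the logarithm of the noise density is $\kappa$-Lipschitz and $(1-\delta)e^{\kappa\Delta}\le1$, there is no duality gap for any horizon, risk level or strictly feasible budget. For symmetric log-concave noise this condition is sharp. When it fails, a three-state example with a long horizon and a small risk level has a gap arbitrarily close to the whole reward range. For Gaussian noise, the variance needed to exclude a gap at all risk levels is of order $\Delta^2T/\delta$ as the horizon $T$ grows.

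**Index Terms**—Constrained Markov decision processes; Conditional Value-at-Risk; Duality gap; Stochastic monotonicity.

## I. INTRODUCTION

A Markov decision process (MDP) with an expectation constraint is a linear program over occupation measures, and a Lagrange multiplier prices the constraint exactly [2]. CVaR, in contrast, is a concave function of the law of the cost. An upper bound on it need not define a convex set of laws.

Borkar and Jain [1] study such a bound when the cumulative cost carries i.i.d. noise with a positive density. Their algorithm adjusts a Value-at-Risk threshold in an inner loop and a multiplier in an outer loop. The analysis assumes a separable cost and a Lipschitz condition on a tail probability, and removing both is left for future work. It concludes with feasibility and complementary slackness [1, Lemma 3]. A maximizer of the Lagrangian can have these two properties only if there is no duality gap. So the reach of this approach depends on whether the noise closes the gap.

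We answer this for costs in $[0,\Delta]$ and chains that regenerate with probability $\delta\le1/2$ per step, with the first decision taken after one noise term is seen. Put

$$a=\log\frac1{1-\delta}.$$

- If the log-density of the noise is $\kappa$-Lipschitz with $\kappa\Delta\le a$, the gap is zero, whatever the horizon. A modified inner loop then converges to a global maximizer of the Lagrangian, and neither assumption of [1] is needed (Theorem 1).
- For symmetric log-concave noise with $\kappa\Delta>a$, the worst-case gap over all horizons and risk levels is the whole reward range (Corollary 1). The worst case thus jumps from nothing to everything at $\kappa\Delta=a$.
- No fixed Gaussian noise suffices. For long horizons and arbitrary risk levels, the critical variance lies asymptotically between $\frac12\Delta^2T/a$ and $10\Delta^2T/a$ (Theorems 1 and 2).

These examples use very small risk levels. A second lower bound holds at every fixed risk level. For Laplace noise it matches the threshold within a factor that tends to 2 as $\delta\to0$ (Theorem 3).

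**Literature overview**

Rockafellar and Uryasev [3] expressed CVaR as a minimum over a threshold. Bäuerle and Ott [4] combined this formula with state augmentation. Chow et al. [5] gave primal-dual methods for CVaR constraints with local convergence guarantees. For per-stage risk, Lee et al. [6] proved strong duality with the threshold held fixed, which leaves a nonconvex search over thresholds. Convexity of the augmented value function is known when the dynamics and costs are convex [7]. We assume no such structure.

For static problems, Kalogerias and Pougkakiotis [8] proved strong duality when randomization is averaged out inside the risk measure, and gave a CVaR example with a gap otherwise. The existence of gaps is therefore not new. Our contribution is the exact condition on the noise that rules them out in a controlled chain.

The idea that large shocks remove the kinks caused by discrete choices appears in economics, for example in [9]. The closest earlier use of our noise parameter is by Mu et al. [10]. They show that background risk whose density has a bounded logarithmic derivative makes a single favorable gamble stochastically dominant. Their gamble is independent of the noise, whereas our costs respond to the noise through feedback over arbitrarily many stages. Stochastic monotonicity goes back to Daley [11], and the splitting of a Doeblin kernel used below is standard.

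Section II states the problem. Section III proves two monotonicity lemmas, and Section IV deduces convergence and strong duality. Section V gives the lower bounds, and Section VI discusses what remains open.

## II. PROBLEM FORMULATION

The state space $\mathcal X$ and control space $\mathcal U$ are compact metric spaces. The reward $r(x,u)$ and cost $c(x,u)\in[0,\Delta]$ are continuous. The kernel $P(dx'|x,u)$ is weakly continuous. For some probability measure $\nu$ and some $\delta\in(0,1)$, it satisfies Doeblin's condition

$$P(\cdot\,|x,u)\ge\delta\nu(\cdot)\quad\text{for all }x,u.\tag{1}$$

The noise variables $\xi_t$ are i.i.d. with mean zero and a continuous positive density $\phi$. They are independent of $X_1$, whose law is given, and of the randomness driving the transitions. The cumulative cost is

$$Y_1=\xi_1,\qquad Y_{t+1}=Y_t+c(X_t,u_t)+\xi_{t+1},\quad 1\le t\le T.$$

A policy $\pi$ selects $u_t$ using $(X_s,Y_s)_{s\le t}$, earlier controls and private randomization. Write $Y=Y_{T+1}$, $N=\xi_2+\dots+\xi_{T+1}$ and $R(\pi)=\mathbb E\sum_{t=1}^Tr(X_t,u_t)$.

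For $\alpha\in(0,1)$, the CVaR $\Xi(\pi)$ is the mean of $Y$ on its upper tail of probability $\alpha$. By [3],

$$\Xi(\pi)=\min_\beta\Xi_\beta(\pi),\qquad \Xi_\beta(\pi)=\beta+\frac1\alpha\mathbb E_\pi(Y-\beta)^+.\tag{2}$$

The minimizer is the unique $\beta$ with $\mathbb P_\pi(Y>\beta)=\alpha$. Define the primal value, dual function and dual value by

$$V(C)=\sup\{R(\pi):\Xi(\pi)\le C\},$$

$$G(\lambda)=\sup_\pi\{R(\pi)+\lambda(C-\Xi(\pi))\},\qquad D(C)=\inf_{\lambda\ge0}G(\lambda).$$

We consider only strictly feasible budgets, $C>C_{\min}:=\inf_\pi\Xi(\pi)$. Both values are then finite, and $V(C)\le D(C)$. Averaging the Lagrangian over two policies shows that, for $w\in[0,1]$,

$$(1-w)\Xi(\pi_0)+w\Xi(\pi_1)\le C\ \Longrightarrow\ D(C)\ge(1-w)R(\pi_0)+wR(\pi_1).\tag{3}$$

**Remark.** This is the model of [1] with the stage-0 control fixed and its cost absorbed into $C$. That restriction is necessary. Suppose one could randomize between costs $0$ and $\Delta$, with rewards $0$ and $1$, before seeing any noise. The two actions have different minimizers in (2), so an even mixture has CVaR strictly above the average of their CVaRs. By (3) there is then a gap at some budget, for every $\phi$. If the stage-0 control is free, our positive results apply to each of its values separately.

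## III. PRELIMINARIES

A *feedback rule* is a sequence of Borel maps $u_t:\mathcal X\times\mathbb R\to\mathcal U$. Given such a rule and $z\in\mathbb R$, run the chain with controls $u_t(X_t,Z_t)$, where

$$Z_1=z+\xi_1,\qquad Z_{t+1}=Z_t+c(X_t,u_t(X_t,Z_t))+\xi_{t+1}.$$

Let $H(z)=\mathbb P_z(Z_{T+1}>0)$ and $g(y)=\mathbb P(Z_{T+1}>0\mid Z_1=y)$. Then $H(z)=\int\phi(y-z)g(y)\,dy$. If $\phi$ is absolutely continuous and $L:=\frac12\int|\phi'|<\infty$, then

$$H'(z)=-\int\phi'(s)g(z+s)\,ds,\qquad |H'|\le L.\tag{4}$$

The function $H$ need not be increasing, because a lower starting point may lead the rule into a persistently costly state. The next lemma shows when noise prevents this.

**Lemma 1:** Let $\delta\le1/2$, and let $\log\phi$ be $\kappa$-Lipschitz with $\kappa\Delta\le a$. For every horizon, feedback rule and $z$,

$$H'(z)\ge\frac1\kappa\big((1-\delta)e^{-\kappa\Delta}\big)^T\,(|\phi'|*\phi^{*T})(-z)>0.\tag{5}$$

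*Proof:* Fix $z<z'$, and put $q_t(y)=\mathbb P_{z'}(Z_t>y)-\mathbb P_z(Z_t>y)$. We will write the difference of the two laws of $(X_t,Z_t)$ as $\zeta_t^+-\zeta_t^-$, where $\zeta_t^\pm$ are finite positive measures. Their second marginals will have densities $f_t^\pm$, so that $q_t(y)=\int_y^\infty(f_t^+-f_t^-)$. The construction will maintain

$$f_t^++f_t^-\le\kappa q_t.\tag{6}$$

For $t=1$, let $f_1^\pm$ be the positive and negative parts of $\phi(\cdot-z')-\phi(\cdot-z)$, and take their products with the law of $X_1$. Since $|\phi'|\le\kappa\phi$,

$$f_1^+(y)+f_1^-(y)\le\kappa\int_z^{z'}\phi(y-s)\,ds=\kappa q_1(y).$$

Suppose (6) holds at time $t$. Let $\tau^\pm$ be the images of $\zeta_t^\pm$ under $(x,y)\mapsto y+c(x,u_t(x,y))$, and put $k^\pm=\phi*\tau^\pm$. Split the kernel as $P=\delta\nu+(1-\delta)\hat P$. Let $\hat\zeta^\pm$ be obtained from $\zeta_t^\pm$ by one step of the process with $\hat P$ in place of $P$. Their second marginals have densities $k^\pm$.

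After a regeneration the new state has the same law on both sides, so opposite masses cancel. We may therefore set

$$\zeta_{t+1}^\pm=(1-\delta)\hat\zeta^\pm+\delta\,\nu\otimes(k^+-k^-)^\pm\,dy.$$

With $\rho=1-2\delta\in[0,1)$, this gives

$$f_{t+1}^++f_{t+1}^-=\max\{k^++\rho k^-,\ \rho k^++k^-\}.\tag{7}$$

Let $\bar\Phi(w)=\mathbb P(\xi_1>w)$, so that $q_{t+1}=\bar\Phi*(\tau^+-\tau^-)$. For $|j|\le1$, the function $A_j=\kappa\bar\Phi+j\phi$ is nonincreasing. Since costs lie in $[0,\Delta]$,

$$A_j*\tau^+\ge A_j*f_t^+,\qquad A_j*\tau^-\le A_j(\cdot-\Delta)*f_t^-.\tag{8}$$

Also $\bar\Phi*(f_t^+-f_t^-)=\phi*q_t$. Hence (6) yields

$$A_{-1}*(f_t^+-f_t^-)\ge2\phi*f_t^-,\qquad A_1*(f_t^+-f_t^-)\ge2\phi*f_t^+.\tag{9}$$

Apply (8) and then (9) to each term of the maximum in (7):

$$\begin{aligned}
\kappa q_{t+1}-k^+-\rho k^-&=A_{-1}*\tau^+-A_\rho*\tau^-\\
&\ge[\,2\phi+A_{-1}-A_\rho(\cdot-\Delta)\,]*f_t^-,\\
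\kappa q_{t+1}-\rho k^+-k^-&=A_{-\rho}*\tau^+-A_1*\tau^-\\
&\ge[\,2\phi(\cdot-\Delta)+A_{-\rho}-A_1(\cdot-\Delta)\,]*f_t^+.
\end{aligned}$$

At a point $w$, the two brackets equal

$$\phi(w)-\rho\phi(w-\Delta)-\kappa\int_{w-\Delta}^w\phi
\quad\text{and}\quad
\phi(w-\Delta)-\rho\phi(w)-\kappa\int_{w-\Delta}^w\phi.$$

Because $\log\phi$ is $\kappa$-Lipschitz, each is at least its first term multiplied by

$$1-\rho e^{\kappa\Delta}-(e^{\kappa\Delta}-1)=2\big(1-(1-\delta)e^{\kappa\Delta}\big)\ge0.$$

This proves (6) at time $t+1$.

Finally, $f_{t+1}^\pm\ge(1-\delta)k^\pm\ge(1-\delta)e^{-\kappa\Delta}\phi*f_t^\pm$. Iterating this and using (6),

$$H(z')-H(z)=q_{T+1}(0)\ge\frac1\kappa\big((1-\delta)e^{-\kappa\Delta}\big)^T\big(\phi^{*T}*(f_1^++f_1^-)\big)(0).$$

Divide by $z'-z$, let $z'\downarrow z$, and apply Fatou's lemma. ∎

A Gaussian log-density is not Lipschitz, but it can be compared with one that is.

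**Lemma 2:** Let $\delta\le1/2$. There is $T_0(\delta)$ with the following property. If $T\ge T_0(\delta)$ and the noise is Gaussian with variance $\sigma^2\ge10\Delta^2T/a$, then $H'>0$ for every feedback rule.

*Proof:* Rescale so that $\Delta=1$. The process $-Z_t-(T+1-t)$ has the same form as $Z_t$, with cost $1-c$ and starting parameter $-z-T$. Its terminal probability is $1-H(z)$. We may thus assume $b:=-z\ge T/2$. Put $\theta=b/(\sigma^2T)$, and take $T$ large enough that $T\ge5$ and $a\sigma\ge2$.

*Case 1: $\theta\ge a/4$.* Let $Q(x)=\mathbb P(N>x)$. Then

$$Q(b-s)\le g(z+s)\le Q(b-s-T).$$

Put $w=b/T=\theta\sigma^2\ge5T/2$. In (4), discard the nonnegative contribution of $0<s<w$ to get

$$H'(z)\ge\phi(w)Q(b-w)-\phi(0)Q(b-T).$$

For $d\ge0$, a shift of the Gaussian density gives $Q(x-d)\ge Q(x)e^{(2xd-d^2)/(2\sigma^2T)}$. Take $x=b-T$ and $d=w-T$. The logarithm of the ratio of the two terms above is then at least

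$$\frac1{2\sigma^2}\Big[w\big(w(1-1/T)-2T\big)+T\Big]>0.$$

*Case 2: $\theta<a/4$.* Define

$$\psi(s)=\begin{cases}\phi(s),&|s|\le a\sigma^2,\\ \phi(a\sigma^2)\,e^{-a(|s|-a\sigma^2)},&|s|>a\sigma^2.\end{cases}$$

Then $\psi\ge\phi$ and $\log\psi$ is $a$-Lipschitz. Also $|\phi'|\le(a+1/\sigma)\psi\le2a\psi$.

Let $\Gamma(s_1,\dots,s_{T+1})$ be the probability that $Z_{T+1}>0$ given the noise values. It does not depend on the noise law, and it vanishes unless $\sum s_t+T>b$. By (4),

$$H'(z)=-\int\phi'(s_1)\prod_{t=2}^{T+1}\phi(s_t)\,\Gamma(s)\,ds.$$

Let $H'_\psi(z)$ be the same integral with $\psi$ in place of $\phi$. Both sides of (5) are homogeneous of degree $T+1$ in the density, so (5) applies to $\psi$ without normalization.

In that bound keep only $|s|\le\sigma$, where $\psi'=\phi'$. Use $\psi\ge\phi$ and $\phi^{*T}(b-s)+\phi^{*T}(b+s)\ge2e^{-1/2}\phi^{*T}(b)$. For an absolute constant $c_0>0$ we obtain

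$$H'_\psi(z)\ge\frac{c_0}{a\sigma^2\sqrt T}\,e^{-2aT}e^{-\theta^2\sigma^2T/2}.\tag{10}$$

The two integrands agree unless some $|s_t|$ exceeds $a\sigma^2$. Moreover,

$$\int_{|s|>a\sigma^2}\psi(s)e^{\theta s}\,ds\le\frac{2\phi(a\sigma^2)e^{\theta a\sigma^2}}{a-\theta}\le e^{-a^2\sigma^2/4}=:\epsilon,$$

and hence $\int\psi(s)e^{\theta s}ds\le(1+\epsilon)e^{\theta^2\sigma^2/2}$. Bound $\Gamma$ by $e^{\theta(\sum s_t+T-b)}$ and take a union bound over $t$. This gives

$$|H'(z)-H'_\psi(z)|\le3a(T+1)\,\epsilon(1+\epsilon)^Te^{aT/4}e^{-\theta^2\sigma^2T/2}.\tag{11}$$

The ratio of the bound in (11) to that in (10) is at most an absolute constant times

$$a^2\sigma^2\,T^{3/2}(1+\epsilon)^T\exp\big(9aT/4-a^2\sigma^2/4\big).$$

This tends to zero as $T\to\infty$, uniformly over $a^2\sigma^2\ge10aT$. ∎

## IV. AN OFFLINE ITERATION AND STRONG DUALITY

We now give the inner loop for a fixed multiplier $\lambda\ge0$. Let the step sizes satisfy $0<\gamma_n\le1/L$ and $\sum_n\gamma_n=\infty$.

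**Algorithm 1**

1) Set $J_{T+1}(x,z)=-\lambda z^+/\alpha$. For $t=T,\dots,1$, compute
$$J_t(x,z)=\max_u\Big\{r(x,u)+\iint J_{t+1}(x',z+c(x,u)+s)\,P(dx'|x,u)\phi(s)\,ds\Big\}$$
and a Borel maximizer $u_t^\lambda(x,z)$.

2) Let $\pi^{\lambda,\beta}$ be the policy $u_t=u_t^\lambda(X_t,Y_t-\beta)$, and let $h(\beta)$ be the probability that $Y>\beta$ under it.

3) From any $\beta_0$, iterate $\beta_{n+1}=\beta_n+\gamma_n(h(\beta_n)-\alpha)$.

**Remarks.** (1) By backward induction, $J_t$ is continuous and is $\lambda/\alpha$-Lipschitz in $z$. Borel maximizers therefore exist. By the dynamic programming theorem [12], $\pi^{\lambda,\beta}$ maximizes $R-\lambda\Xi_\beta$ over all policies.

(2) The algorithm of [1] uses the terminal cost $yI(y>\beta)/\alpha$. We use the one in (2), which has the same expectation when $\beta$ is the Value-at-Risk. Our convergence claim concerns this variant.

**Theorem 1:** Let $\delta\le1/2$, and suppose that either

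(a) $\log\phi$ is $\kappa$-Lipschitz with $\kappa\Delta\le a$, or

(b) the noise is Gaussian with $\sigma^2\ge10\Delta^2T/a$, and $T\ge T_0(\delta)$.

Then, for every $\alpha\in(0,1)$ and $\lambda\ge0$, the function $h$ is $L$-Lipschitz and strictly decreasing. The iterates $\beta_n$ converge to the unique solution $\beta_\lambda$ of $h(\beta)=\alpha$, and $\pi^{\lambda,\beta_\lambda}$ attains $G(\lambda)$. Moreover, $V(C)=D(C)$ for all $C>C_{\min}$.

*Proof:* For the feedback rule $u^\lambda$ we have $h(\beta)=H(-\beta)$. By (4) and Lemma 1 or 2, $h$ is $L$-Lipschitz and strictly decreasing. Since costs are bounded, its limits at $-\infty$ and $+\infty$ are $1$ and $0$. So $\beta_\lambda$ exists and is unique.

Each update map is nondecreasing and fixes $\beta_\lambda$. The iterates therefore move monotonically toward $\beta_\lambda$ without crossing it. Since $\sum\gamma_n=\infty$, they converge to it.

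Define

$$F(\beta,\lambda)=\sup_\pi\{R(\pi)+\lambda(C-\Xi_\beta(\pi))\},$$

so that $G(\lambda)=\sup_\beta F(\beta,\lambda)$. For each policy, the expression in braces has $\beta$-derivative $(\lambda/\alpha)(\mathbb P_\pi(Y>\beta)-\alpha)$. Thus $F$ is Lipschitz in $\beta$. Wherever it is differentiable, its derivative equals that of the maximizing policy $\pi^{\lambda,\beta}$:

$$\partial_\beta F(\beta,\lambda)=\frac\lambda\alpha\,(h(\beta)-\alpha).$$

Hence $F$ is concave in $\beta$ and is maximized at $\beta_\lambda$. Since $\Xi\le\Xi_{\beta_\lambda}$, the policy $\pi^{\lambda,\beta_\lambda}$ attains $G(\lambda)$.

Fix $\ell>0$. We use the minimax theorem [13]: for a continuous concave-convex function on a product of convex sets, the supremum and minimum commute when the minimizing variable ranges over a compact set. Apply it first to $F$ on $\mathbb R\times[0,\ell]$. Then, for each $\beta$, apply it to the set of attainable pairs $(R(\pi),\Xi_\beta(\pi))$, which is convex because policies can be mixed. We obtain

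$$\begin{aligned}
D(C)&\le\min_{\lambda\in[0,\ell]}\sup_\beta F(\beta,\lambda)=\sup_\beta\min_{\lambda\in[0,\ell]}F(\beta,\lambda)\\
&=\sup_\beta\sup_\pi\{R(\pi)-\ell(\Xi_\beta(\pi)-C)^+\}\\
&=\sup_\pi\{R(\pi)-\ell(\Xi(\pi)-C)^+\}.
\end{aligned}$$

For $\epsilon>0$, the last expression is at most $\max\{V(C+\epsilon),\,T\|r\|_\infty-\ell\epsilon\}$. Letting $\ell\to\infty$ gives $D(C)\le V(C+\epsilon)$. Thus $D(C-\epsilon)\le V(C)\le D(C)$ for small $\epsilon$. The function $D$ is concave and finite on $(C_{\min},\infty)$, hence continuous there. So $V=D$. ∎

In particular, $C-\Xi(\pi^{\lambda,\beta_\lambda})$ is a subgradient of $G$ at $\lambda$. An outer loop of the kind in [1] is then a projected subgradient method for a convex function whose minimum is the constrained optimum.

## V. LOWER BOUNDS ON THE REQUIRED NOISE

One model serves for all the lower bounds. Its states are *start*, *on* and *off*, its controls are $0$ and $1$, and $X_1=\textit{start}$.

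- From *start* under control $1$, and from *on* under either control, the next state is *on* with probability $1-\delta$ and *off* with probability $\delta$. All other transitions lead to *off*.
- The cost is $\Delta$ in *on* and $0$ elsewhere.
- The reward is $1$ for control $1$ in *start* and $0$ otherwise.

Condition (1) holds with $\nu$ concentrated at *off*. The cost depends only on the state, so it is separable as in [1]. Only $u_1$ matters, and

$$R(\pi)=\mathbb P(u_1=1),\qquad Y=\xi_1+N+u_1S,\qquad S=\Delta\min(K,T-1).$$

Here $\mathbb P(K\ge k)=e^{-ak}$ for integers $k\ge0$, and $K$, $N$ and $(\xi_1,u_1)$ are independent.

**Theorem 2:** Fix $\delta,\epsilon\in(0,1)$. Suppose that either

(a) $\phi$ is fixed and $\mathbb Ee^{\theta\xi_1}<\infty$ for some $\theta>a/\Delta$, or

(b) the noise is Gaussian with $\sigma^2\le v\Delta^2T/a$, for a fixed $v<1/2$.

Then for all sufficiently large $T$ there are $\alpha$ and $C>C_{\min}$ for which the three-state model has $V(C)\le\epsilon$ and $D(C)\ge1-\epsilon$.

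*Proof:* Let $\Lambda(\theta)=\log\mathbb Ee^{\theta\xi_1}$. In case (a), decrease $\theta$ slightly, keeping $\theta>a/\Delta$, so that $\Lambda$ is finite near $\theta$. In case (b), take $\theta=2a/\Delta$. Write $\Lambda=\Lambda(\theta)$, $m=\Lambda'(\theta)$ and $I=\theta m-\Lambda\ge0$. As $T\to\infty$, three facts hold.

(i) $\mathbb P(N\ge mT)\ge e^{-IT-o(T)}$. In case (a) this is Cramér's theorem [14]. In case (b) it is the Gaussian tail estimate at $\theta\sigma\sqrt T=O(T)$ standard deviations.

(ii) $\mathbb P(|\xi_1|>M)\le\epsilon/2$ for some $M=o(T)$.

(iii) $\Lambda+aT\le\theta(\Delta-d)T$ for a fixed $d>0$. In case (a), take any positive $d<\Delta-a/\theta$. In case (b), $\Lambda\le2vaT$, so take $d=(1/2-v)\Delta$.

Choose $\eta>0$ with $\eta(1+1/\theta)<\epsilon d/2$, and set

$$\alpha=e^{-(I+a+\eta)T},\qquad C=(m+\Delta-\eta)T.$$

Consider any policy with reward at least $\epsilon$. The event $\{u_1=1,\ \xi_1\ge-M\}$ has probability at least $\epsilon/2$. By independence and (i),

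$$\mathbb P\big(Y\ge mT+\Delta(T-1)-M\big)\ge\frac\epsilon2\,e^{-a(T-1)}e^{-IT-o(T)}>\alpha$$

for large $T$. The Value-at-Risk, and hence the CVaR, exceeds $C$. Therefore $V(C)\le\epsilon$.

For the dual value, Jensen's inequality on the upper tail gives

$$\Xi(\pi)\le\theta^{-1}\log\big(\mathbb E_\pi e^{\theta Y}/\alpha\big).$$

Let $\pi_0$ always choose $u_1=0$. Then $\mathbb Ee^{\theta Y}=e^{(T+1)\Lambda}$, and (iii) gives

$$\Xi(\pi_0)\le(m+\Delta-d+\eta/\theta)T<C.$$

In particular $C>C_{\min}$.

Let $\pi_1$ choose $u_1=1$ exactly when $\xi_1\le M$. Its reward is at least $1-\epsilon/2$. Since $\mathbb Ee^{\theta S}\le Te^{(\theta\Delta-a)T}$, facts (ii) and (iii) give

$$\mathbb E_{\pi_1}e^{\theta Y}\le e^{T\Lambda}\big(e^\Lambda+e^{\theta M}Te^{(\theta\Delta-a)T}\big)\le e^{T\Lambda+(\theta\Delta-a)T+o(T)}.$$

Thus $\Xi(\pi_1)\le(m+\Delta+\eta/\theta)T+o(T)$. With weight $w=1-\epsilon/2$ on $\pi_1$, the average of the two risks is at most

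$$(m+\Delta-\epsilon d/2+\eta/\theta)T+o(T)<C.$$

By (3), $D(C)\ge(1-\epsilon/2)^2\ge1-\epsilon$. ∎

**Corollary 1:** Fix $\Delta>0$, $\delta\le1/2$ and a symmetric log-concave $\phi$. Let $\kappa\in(0,\infty]$ be the least Lipschitz constant of $\log\phi$. Take the supremum over all models of Section II whose total reward always lies in $[0,1]$, and over all $T$, $\alpha$ and $C>C_{\min}$. Then

$$\sup\big(D(C)-V(C)\big)=\begin{cases}0,&(1-\delta)e^{\kappa\Delta}\le1,\\1,&(1-\delta)e^{\kappa\Delta}>1.\end{cases}$$

*Proof:* The first case is Theorem 1(a). For the second, the function $-\log\phi$ is even and convex, so its slope tends to $\kappa$ at $+\infty$. Hence $\mathbb Ee^{\theta\xi_1}<\infty$ for $0<\theta<\kappa$, and Theorem 2(a) applies. The gap never exceeds $1$. ∎

For Laplace or logistic noise with scale parameter $s$, we have $\kappa=1/s$, so the exact threshold is $s=\Delta/a$.

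In Theorem 2, $\alpha$ is exponentially small in $T$ or smaller. Noise of the same order is still needed at ordinary risk levels.

**Theorem 3:** Let $\phi$ be bounded with finite variance, and suppose $\Delta\|\phi\|_\infty>\delta/(1-\delta)$. For every $\alpha\in(0,1)$ and all sufficiently large $T$, the three-state model has $V(C)<D(C)$ for some $C>C_{\min}$.

*Proof:* For $p\in(0,1)$, let $y_p$ be the $p$-quantile of $\xi_1$. For every $\beta$, the function

$$y\mapsto\mathbb E[(y+N+S-\beta)^+-(y+N-\beta)^+]$$

is nonnegative and nondecreasing. Among policies with reward at least $p$, the policy $u_1=I(\xi_1\le y_p)$ therefore minimizes every $\Xi_\beta$, and hence $\Xi$. Denote its CVaR by $k_T(p)$, which is nondecreasing in $p$. Put $W=\xi_1+S\,I(\xi_1\le y_p)$.

Let $n_T$ be the density of $N$, let $b_T$ be its upper $\alpha$-quantile, and let $c_T$ be its CVaR. Define

$$B_T(x)=\int_0^x(x-y)\,n_T(b_T+y)\,dy.$$

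Taylor's formula for $b\mapsto\mathbb E(N-b)^+$ at $b_T$, inserted into (2), gives

$$k_T(p)=c_T+p\,\mathbb ES+\frac1\alpha\min_s\mathbb EB_T(s-W).$$

For a bounded density with finite variance, the densities of the standardized sums converge uniformly to the normal density [15, Ch. VII]. So $n_T(b_T+y)/n_T(b_T)$ is uniformly bounded for large $T$ and tends to $1$ locally uniformly. By dominated convergence,

$$\frac{\mathbb EB_T(s-W)}{n_T(b_T)}\to\frac12\mathbb E(s-W_\infty)^2,\qquad W_\infty=\xi_1+\Delta K\,I(\xi_1\le y_p).$$

These functions of $s$ are convex and the limit is coercive, so their minima converge. With $\mathcal V(p)=\operatorname{Var}W_\infty$,

$$k_T(p)=c_T+p\,\mathbb ES+\frac{n_T(b_T)}{2\alpha}\big(\mathcal V(p)+o(1)\big).\tag{12}$$

Let $\mu=\Delta\,\mathbb EK=\Delta(1-\delta)/\delta$. Then

$$\mathcal V(p)=\mathbb E\xi_1^2+p\Delta^2\,\mathbb EK^2-p^2\mu^2+2\mu\int_{-\infty}^{y_p}y\phi(y)\,dy,$$

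$$\mathcal V''(p)=2\mu\Big(\frac1{\phi(y_p)}-\mu\Big).$$

By hypothesis, $\mathcal V''<0$ on some interval. Choose $p_0<p_1$ in it, with midpoint $p$. By (12), for large $T$ there is $C$ with

$$\tfrac12\big(k_T(p_0)+k_T(p_1)\big)<C<k_T(p).$$

Then $C>C_{\min}$ and $V(C)\le p$. Applying (3) with weight slightly above $1/2$ on the $p_1$ policy gives $D(C)>p$. ∎

For Laplace noise $\|\phi\|_\infty=\kappa/2$. At every fixed $\alpha$, a gap is therefore impossible when $\kappa\Delta\le a$ and $\delta\le1/2$, and possible when $\kappa\Delta>2\delta/(1-\delta)$.

## VI. DISCUSSION AND FURTHER WORK

A positive noise density makes the problem of [1] regular, but does not justify solving it by a multiplier. In the examples of Section V, no multiplier has a Lagrangian maximizer that is both feasible and complementary. A guarantee that is uniform over models, horizons and risk levels needs a good deal of noise. Among symmetric log-concave laws, it needs exponential tails on a scale of at least $\Delta/a$, roughly the cost range times the mean regeneration time. Below that level, a general method must treat the threshold as a nonconvex variable.

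Three quantities remain undetermined. The first is the exact threshold for $\delta>1/2$, where Theorem 1 still applies with $\delta$ replaced by $1/2$. The second is the exact threshold at a fixed risk level. The third is the Gaussian constant, which lies between $1/2$ and $10$. We have also not analyzed the online algorithm of [1], although the monotonicity of $h$ provides the kind of stability that a stochastic approximation argument would need.

## REFERENCES

[1] V. Borkar and R. Jain, "Risk-constrained Markov decision processes," *Proc. IEEE Conf. Decision and Control*, pp. 2664–2669, 2010.

[2] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

[3] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[4] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Math. Methods Oper. Res.*, vol. 74, 2011.

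[5] Y. Chow, M. Ghavamzadeh, L. Janson and M. Pavone, "Risk-constrained reinforcement learning with percentile risk criteria," *J. Mach. Learn. Res.*, vol. 18, 2018.

[6] J. H. Lee, B. Saglam, S. Pougkakiotis, A. Karbasi and D. Kalogerias, "Risk-averse constrained reinforcement learning with optimized certainty equivalents," *NeurIPS*, 2025, arXiv:2510.20199.

[7] N. Bäuerle and A. Glauner, "Minimizing spectral risk measures applied to Markov decision processes," arXiv:2012.04521.

[8] D. Kalogerias and S. Pougkakiotis, "Strong duality in risk-constrained nonconvex functional programming," arXiv:2206.11948.

[9] J. Gomes, J. Greenwood and S. Rebelo, "Equilibrium unemployment," *J. Monetary Economics*, vol. 48, 2001.

[10] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "Background risk and small-stakes risk aversion," arXiv:2010.08033.

[11] D. J. Daley, "Stochastically monotone Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 10, 1968.

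[12] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, 1978.

[13] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[15] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.
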